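# Bayesian Inference with Shaped Deep MLPs: When the Limits in Depth, Width and Sample Size Commute

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory of large neural networks has to say whether its predictions depend on the order in which depth $L$, width $N$ and sample size $P$ diverge. Hanin and Jiang proved that, at fixed $P$, the Bayesian partition function of a shaped MLP converges to that of the Neural Covariance SDE. They left open whether this limit commutes with $P\to\infty$. We answer this question at every effective depth $LP/N$, for ReLU and smooth activations. The two log-evidences differ by $O(\log L\sqrt{\Lambda/L})$ per sample, up to a term exponentially small in $P$. Here $\Lambda=P$ for arbitrary data, and under explicit conditions $\Lambda$ is the top eigenvalue of the input Gram matrix. On Marchenko–Pastur data the limits therefore commute however slowly the depth grows. The sample size may exceed the input dimension. We also show that the limits do not commute in general, and that our depth threshold for arbitrary data is sharp up to a factor $\log^2P$.

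## 1 Introduction

Scaling limits are a basic tool for understanding deep Multi-layer Perceptrons (MLPs). At infinite width, with depth and dataset fixed, Bayesian inference reduces to kernel regression. Hanin and Zlokapa [HZ23, HZ24] identified $LP/N$ as the parameter that measures the departure from this regime.

Hanin and Jiang [HJ26] gave a rigorous framework for non-linear MLPs with $LP/N\in\Theta(1)$, based on the Neural Covariance SDE (NSDE) of [LNR22]. Their main theorem sends $N,L\to\infty$ at fixed $P$. The dataset grows only afterwards, and the authors note that they do not prove that the limits commute.

The order can matter. The evidence is exponentially small in $P$, so it can be dominated by prior events of probability $e^{-\Theta(P)}$, about which weak convergence says nothing. Does the NSDE describe a network whose dataset grows with it? How deep must that network be?

In this work we bound the distance between the two partition functions at finite $N,L,P$ (Theorem 1). The bound comes from a coupling of the two priors that fails with probability $e^{-MP}$ for arbitrarily large $M$ (Theorem 2). We then give examples in which the limits do not commute (Theorem 3).

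### 1.1 Preliminaries and technical setup

**Model.** With i.i.d. $\mathcal N(0,1)$ weights and $x\in\mathbb R^{N_0}$, let
$$z_1=\tfrac1{\sqrt{N_0}}W_0x,\qquad z_{\ell+1}=\tfrac1{\sqrt N}W_\ell\,\phi(z_\ell),\qquad f(x)=\tfrac1{\sqrt N}W_{\rm out}\,\phi(z_L).$$
Here $\phi=\phi_s/(\mathbb E\phi_s(\xi)^2)^{1/2}$ with $\xi\sim\mathcal N(0,1)$.

**Shaped activation function.** In the *ReLU case*, $\phi_s(z)=z+s^{-1}(c_+\max(z,0)+c_-\min(z,0))$ with $c_+\ne c_-$.

In the *smooth case*, $\phi_s(z)=s\phi_{\rm base}(z/s)$. As in [HJ26], $\phi_{\rm base}\in C^4$ has a polynomially bounded fourth derivative, and
$$\phi_{\rm base}(0)=0,\qquad \phi_{\rm base}'(0)=1,\qquad c_*:=\tfrac34\phi''_{\rm base}(0)^2+\phi'''_{\rm base}(0)\le0 .$$
We also require $\phi'_{\rm base}$ and $\phi''_{\rm base}$ to be bounded, as they are for tanh, sigmoid and softplus.

**Conjugate kernel under the prior.** Let $\Phi_0=(x_\mu\cdot x_\nu/N_0)_{\mu,\nu\le P}$, and let $\Phi^{(\ell)}$ be the Gram matrix of the vectors $\phi(z_\ell(x_\mu))/\sqrt N$. These matrices form a Markov chain started at $\Phi_0$. Given the chain, the outputs have law $\mathcal N(0,\Phi^{(L)})$.

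**Bayesian inference.** For labels $Y\in\mathbb R^P$ and $0<\beta<\infty$, the partition function is
$$Z^{(N,L)}_\beta(x_0,\kappa)=(2\pi\beta)^{P/2}\,\mathbb E\exp\Big[-\tfrac\beta2\sum_{\mu=1}^P(f(x_\mu)-Y_\mu)^2-i\kappa f(x_0)\Big].$$
Its value $Z_\beta(0)$ at $\kappa=0$ is the evidence. The ratio $Z_\beta(x_0,\kappa)/Z_\beta(0)$ is the characteristic function of the predictive posterior.

**The sequential limit.** Put $\tau=LP/N$. The *$k$-th refinement* of the network has parameters $(2^kN,2^kL,2^{k/2}s)$ and the same data. Let $\Phi_\tau$ be the limit in law of its last kernel as $k\to\infty$.

For $\Phi_0\succ0$, by [LNR22, Theorems 3.2 and 3.9], $\Phi_\tau$ is the solution at time $\tau$ of the NSDE
$$d\Phi=\tfrac{N}{Ps^2}\,b(\Phi)\,d\tau+P^{-1/2}\Phi^{1/2}\,d\mathsf B\,\Phi^{1/2},$$
where $\mathsf B$ is a symmetric matrix Brownian motion and $b$ depends on the activation. Appendix B.3 shows that the limit also exists for singular $\Phi_0$.

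Let $Z^{(\tau)}_\beta$ be the partition function for outputs drawn from $\mathcal N(0,\Phi_\tau)$. Theorem 1 of [HJ26] states that $Z_\beta^{(N,L)}\to Z_\beta^{(\tau)}$ at fixed $P$.

## 2 Main idea: coupling an MLP with its refinements

**Assumptions.** Fix $K\ge2$. Write $d_\mu=(\Phi_0)_{\mu\mu}$, and let $\bar d$ be the average of the $d_\mu$. We always assume
$$L\ge2,\qquad LP/N\le K,\qquad K^{-1}\le L/s^2\le K,\qquad K^{-1}\le d_\mu\le K .$$
The value $\Lambda=P$ is always called *admissible*. A value $\Lambda\in[1,P)$ is admissible if $\|\Phi_0\|_{op}\le K\Lambda$ and:

- in the ReLU case, $|(\Phi_0)_{\mu\nu}|\le(1-K^{-1})\sqrt{d_\mu d_\nu}$ for $\mu\ne\nu$;
- in the smooth case, $\sum_\mu(d_\mu-\bar d)^2\le K\Lambda$, and either $\phi_{\rm base}$ is odd or $\phi''_{\rm base}(0)\neq0$.

For an admissible $\Lambda$, set
$$\omega=\log L\,\sqrt{\Lambda/L}.$$

**Theorem 1 (Joint convergence of MLP to SDE partition function).** *Let $|Y|^2\le KP$. For every $M\ge1$ there are $C,\omega_0>0$, depending only on $K,M,\beta$ and the activation, such that the following hold when $\omega\le\omega_0$.*

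*(a) The evidences satisfy*
$$\big|\log Z^{(N,L)}_\beta(0)-\log Z^{(\tau)}_\beta(0)\big|\le CP\omega+e^{-MP}.$$

*(b) If the assumptions hold with $x_0$ added to the inputs, and $P\omega\le1$, then for all $\kappa\in\mathbb R$,*
$$\big|Z^{(N,L)}_\beta(x_0,\kappa)-Z^{(\tau)}_\beta(x_0,\kappa)\big|\le\big(C(1+\kappa^2)P\omega+e^{-MP}\big)Z^{(\tau)}_\beta(0).$$

At fixed $P$, letting $L\to\infty$ and then $M\to\infty$ recovers [HJ26, Theorem 1] for our activations. Theorem 1 follows from a statement about the prior alone.

**Theorem 2 (Coupling of the priors).** *For every $M\ge1$ there are $C,\omega_0>0$, depending only on $K,M$ and the activation, with the following property. If $\omega\le\omega_0$, then $\Phi^{(L)}$ and $\Phi_\tau$ can be coupled so that, with probability at least $1-e^{-MP}$, their diagonal entries are at most $C$ and*
$$-C\omega(\Phi^{(L)}+I)\preceq\Phi_\tau-\Phi^{(L)}\preceq C\omega(\Phi^{(L)}+I).$$

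Conditions on the depth and on the activation are both needed.

**Theorem 3 (Failure of commutation).** *Write $\mathcal G=\log Z^{(N,L)}_\beta(0)-\log Z^{(\tau)}_\beta(0)$.*

*(a) Let $\phi_{\rm base}=\tanh$. There are $c>0$ and, for each $P$ divisible by $3$, a dataset with $d_\mu=Y_\mu=1$, such that $\mathcal G\ge\beta P/7$ whenever $1/c\le L\le cP$.*

*(b) Let $\phi_{\rm base}(z)=z+\sin^4z$, $\Phi_0=I$ and $Y=y\mathbf 1$, with $y$ a large enough constant. If $L\to\infty$ and $L^3=o(P)$, then eventually $\mathcal G\ge P$.*

To prove Theorem 2 we compare one layer of width $N$ with two layers of width $2N$. In suitable coordinates, both apply the same Gaussian triangular matrix to the old features and append the same new orthogonal features. The remaining errors have small exponential moments at speed $P$, and they are summable over all refinements.

Two difficulties arise. First, a non-odd activation creates an eigenvalue of order $P$, so we use a norm that weights the mean feature separately. Second, the new features may have a degenerate covariance, so we control their sampling error by a self-normalized inequality.

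## 3 In relation to prior literature

**Bayesian inference.** The closest work is [HJ26]. For linear networks, [HZ23] treats the joint limit through exact formulas. For cubic activations, [HZ24] treats it perturbatively, at a physics level of rigor. The ansatz of [BKZ+26] addresses $P\propto N$ at fixed depth, and the large deviation analysis of [PTZ26] keeps the input set fixed. We are not aware of an earlier comparison of the non-linear MLP and NSDE evidences with growing $P$.

**Infinite width and depth scaling.** The NSDE is due to Li, Nica and Roy [LNR22]. Its large-$P$ spectrum for linear networks is derived in [LDNR26], again as a sequential limit. Hayou and Yang [HY23] show that width and depth limits commute for residual networks on fixed inputs.

Several of our tools are borrowed:

- Bartlett coordinates for deep linear networks appear in [BLR24].
- Aligning sampled features with infinite-width features by an isometry appears in [GMRM23].
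- Lemma 2 uses the method of mixtures [PKL04].
- Dyadic refinement and quantile coupling come from [KMT75].
- The entrywise expansion in Lemma 1 is in the spirit of [EK10].

Standard facts on sub-Gaussian ($\psi_2$) and sub-exponential ($\psi_1$) variables are taken from [Ver18].

## 4 Overview of technical takeaways

We say that *the limits commute* along a sequence with $P\to\infty$ if $\mathcal G=o(P)$.

### 4.1 Bayesian evidence in the joint limit

- `Takeaway 1.1`: **Well-conditioned data.** Suppose, as in [HJ26], that $\|\Phi_0\|_{op}$ and $\|\Phi_0^{-1}\|_{op}$ are bounded. Then $\Lambda=1$ is admissible for ReLU. It is also admissible for smooth activations that are odd or have $\phi_{\rm base}''(0)\ne0$, provided $\sum_\mu(d_\mu-\bar d)^2=O(1)$. The limits then commute whenever $L\to\infty$.

- `Takeaway 1.2`: **More samples than dimensions.** For these activations and standard Gaussian inputs with $\log P=o(N_0)$, the value $\Lambda=1+P/N_0$ is admissible with high probability. The limits commute when $L/\log^2L\gg1+P/N_0$.

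- `Takeaway 1.3`: **Arbitrary data.** At fixed $\tau$, the limits commute for all data and activations in our setup once $N\gg P^2\log^2P$. They can fail to commute at $N=cP^2$.

### 4.2 Prediction in the joint limit

- `Takeaway 2`: **Held-out likelihood.** The predictive density of noisy test labels is a constant times a ratio of two evidences. For a test set of size $\Theta(P)$, the MLP and the NSDE therefore have the same asymptotic log-likelihood per test point, provided $\omega\to0$ for the combined dataset.

We do not evaluate the common limit in closed form, and we do not treat $\beta=\infty$. Our comparison of the predictive laws at a single point needs the stronger condition $P\omega\to0$.

## A Computing the prior: one layer at a time

Set
$$\varepsilon=s^{-2},\qquad h=K/L,\qquad \delta=h\log^2(1/h),\qquad\theta=(h/\Lambda)^{1/4}.$$
Then $P/N\le h$ and $h/K^2\le\varepsilon\le h$. Constants $c,C$ never depend on $N,L,P,\Lambda$. In Appendices A and B, the quantity $\Lambda\delta\asymp\omega^2$ is taken small enough in terms of all constants already fixed.

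### A.1 Configurations and the drift

In the smooth case, Taylor's theorem gives
$$\phi(z)=z+\sqrt\varepsilon\,\sigma(z)+\varepsilon\big(\tfrac16\phi'''_{\rm base}(0)z^3-\tfrac12c_*z\big)+\varepsilon^{3/2}\varrho(z),\qquad\sigma(z)=\tfrac12\phi''_{\rm base}(0)z^2 .$$
The function $\varrho$ and its first three derivatives are bounded by a fixed polynomial, and $|\phi''|\le C\sqrt\varepsilon$. Put $\alpha(d)=\frac12(\phi'''_{\rm base}(0)d-c_*)$ and $\gamma(d)=c_*d(d-1)$.

In the ReLU case put $\sigma(z)=\frac12(c_+-c_-)|z|$, $\alpha=-\frac18(c_+-c_-)^2$ and $\gamma=0$. Then
$$\phi(z)=(1+\varepsilon\alpha+O(\varepsilon^{3/2}))z+(\sqrt\varepsilon+O(\varepsilon))\sigma(z).$$

In both cases $|\phi'|\le C$, $|\phi'-1|\le C\sqrt\varepsilon(1+|z|)$, and
$$a(d):=\mathbb E\phi'(\sqrt d\,\xi)=1+\varepsilon\alpha(d)+O(\varepsilon^{3/2}),\qquad \mathbb E\phi(\sqrt d\,\xi)^2=d+\varepsilon\gamma(d)+O(\varepsilon^{3/2}).\tag{1}$$
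The errors in (1) are in $C^1$ on bounded intervals, since $\partial_d\mathbb EF(\sqrt d\xi)=\frac12\mathbb EF''(\sqrt d\xi)$.

A *configuration* is a linear map $X$ from $\mathbb R^P$ to a Hilbert space. We use the following notation.

- Its columns are $x_\mu$, their mean is $\bar x$, and $|X|_\infty=\max_\mu|x_\mu|$.
- The row $d=(|x_\mu|^2)_\mu$ is a configuration in $\mathbb R$.
- The configurations $X\otimes X'$ and $Xf(d)$ have columns $x_\mu\otimes x_\mu'$ and $f(d_\mu)x_\mu$.
- For $X$ in $\mathbb R^n$ and $g\sim\mathcal N(0,I_n)$, the configuration $\sigma(X)$ has columns $\sigma(x_\mu\cdot g)\in L^2(g)$.

One layer maps $X$ to $\phi(GX)/\sqrt N$, where $G$ is a standard Gaussian $N\times n$ matrix. The law of the new Gram matrix depends only on $X^\top X$. We may therefore apply isometries between layers.

Define $\|X\|=\sup_{v\in\mathcal V}|Xv|$, where
$$\mathcal V=\{v:\Lambda|v|^2+(\mathbf 1^\top v)^2\le1\}\ \text{ if }\Lambda<P,\qquad \mathcal V=\{\pm\text{ coordinate vectors}\}\ \text{ if }\Lambda=P.$$
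Always $|X|_\infty\le\sqrt{2\Lambda}\|X\|$. Fix a net $\mathcal V_0\subset\mathcal V$ of at most $5^P$ points on which every linear form attains at least half of its supremum over $\mathcal V$. If $\Lambda<P$ and $\Pi$ is the projection onto $\mathbf 1^\perp$, then
$$|\bar x|\le\sqrt2\|X\|,\qquad\|X\Pi\|_{op}\le\sqrt\Lambda\|X\|,\qquad\|X\|\le|\bar x|+\Lambda^{-1/2}\|X\Pi\|_{op}.\tag2$$

Let $\mathcal R_R$ be the set of configurations that satisfy $\|X\|+\|d\|\le R$ and the following *pointwise bounds*:

- $R^{-1}\le d_\mu\le R$ for all $\mu$;
- in the ReLU case with $\Lambda<P$, all $2\times2$ principal minors of $X^\top X$ are at least $R^{-1}$.

ReLU is positively homogeneous, so in that case we rescale the inputs to $d_\mu=1$. This changes only the constants in Theorem 2. The initial configuration then lies in $\mathcal R_{C(K)}$ in all cases.

Put $D(X,X')=\|X-X'\|+\|d-d'\|$. Call $X'$ *close* to $X\in\mathcal R_R$ if $\sqrt\Lambda\,D(X,X')\le c(R)$, for a small constant $c(R)$. In particular, $X'\in\mathcal R_{2R}$.

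**Lemma 1 (Dimension-free bounds on the drift).** *Let $X\in\mathcal R_R$.*

*(a) Suppose $|F(0)|\le A$ and $|F'|+|F''|\le A(1+|z|)^m$. In the ReLU case no bound on $F''$ is needed. For $v\in\mathcal V$ and $p\ge2$,*
$$\Big\|\sum_\mu v_\mu F(x_\mu\cdot g)\Big\|_{L^p}\le C_mA\,p^{(m+1)/2}(1+\|X\|+\|d\|).$$

*(b) Let $\mathcal M(X)$ be any of $X\alpha(d)$, $\sigma(X)$, $X\otimes X$, $\gamma(d)$. Then $\|\mathcal M(X)\|\le C(1+\|X\|+\|d\|)$. The constants here and in (a) depend only on the pointwise bounds.*

*(c) If $X'$ is close to $X$, then $\|\mathcal M(X)-\mathcal M(X')\|\le C_RD(X,X')$. Also $\|f(d)\|+\|Xf(d)\|\le C_R\|f\|_{C^1[1/R,R]}$.*

All lemmas are proved in Appendix D.

### A.2 The standard form of a layer

Given an event $\Omega$, call a random variable $\zeta$ *tame* if
$$\mathbb E[e^{\pm cP\zeta};\Omega]\le e^{CPh}.$$
Hölder's and Jensen's inequalities give the following rules.

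- The constant $h$ is tame. So are finite sums and bounded multiples of tame variables, and variables bounded in absolute value by a tame one.
- If $\zeta\ge0$ and $\mathbb E[e^{cP\zeta/h};\Omega]\le e^{CP}$, then $\zeta$ is tame.
- If $\zeta$ is tame and $\lambda$ is fixed, then $\mathbb E[e^{\lambda Pt\zeta};\Omega]\le e^{Ph}$ for small enough $|t|$. We then call $t\zeta$ *negligible*.

For $n\le3P$, let $B$ be an $n\times n$ upper triangular matrix with independent entries
$$B_{ij}\sim\mathcal N(0,\tfrac1N)\quad(i<j),\qquad B_{ii}\sim\mathcal N(-\tfrac{2i-1}{4N},\tfrac1{2N}).$$
This law is that of a sum of two independent copies with $2N$ in place of $N$. Put $B^\circ=B-\mathbb EB$. We have $\|\mathbb EB\|_{op}\le Ch$ and $\mathbb Ee^{cN\|B\|_{op}^2}\le e^{Cn}$. Hence, for any matrix $F$,
$$\mathbb Ee^{t\|B\|_{op}^2}\le e^{Cth}\quad(0\le t\le cN),\qquad\mathbb Ee^{t\operatorname{Tr}(B^\circ F)}\le e^{t^2\|F\|_F^2/N}\quad(t\in\mathbb R).\tag3$$

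**Definition.** Let $X\in\mathcal R_R$ lie in $\mathbb R^n$. A random configuration $X^+$ in $\mathbb R^n\oplus(L^2(g)\oplus\ell^2)$ is in *standard form* on $\Omega$ if
$$X^+=\big(X+BX+\varepsilon X\alpha(d)+J_1\big)\oplus\big(\sqrt\varepsilon\,\sigma(X)+J_2\big),$$
$$d^+_\mu=d_\mu+2x_\mu^\top B^\circ x_\mu+\varepsilon\gamma(d_\mu)+(J_3)_\mu,$$
and the variables
$$y^\top J_1v/\sqrt\delta,\qquad J_3v/\sqrt\delta,\qquad|J_1v|^2/\delta,\qquad|J_2v|^2/\delta$$
are tame, uniformly in $v\in\mathcal V$ and unit vectors $y$. The constants may depend on $R$.

The next lemma controls the sampling error. Let $\mathbb E_N$ denote the average over the rows $g_1,\dots,g_N$ of $G$.

**Lemma 2 (Self-normalized sampling bound).** *Let $H\subset L^2(g)$ be an $m$-dimensional space of continuous functions, and define*
$$\mathsf n(b)^2=\sup_{f\in H}\big[2(\mathbb E_N-\mathbb E)(fb)-(\mathbb E_N+\mathbb E)f^2\big].$$
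*Then $\mathsf n$ is a seminorm and $\mathsf n(b)^2\le(\mathbb E_N+\mathbb E)b^2$. If $|b|\le1$, then $\mathbb Ee^{N\mathsf n(b)^2/8}\le2^{m/2}$.*

**Proposition 1 (One layer).** *Up to isometry, the output of one layer is in standard form on an event $\Omega=\{\Theta\le\theta\}$. Here $\Theta\ge\|B\|_{op}+D(X^+,X\oplus0)$, the variable $\Theta^2$ is tame, and $\mathbb P(\Omega^c)\le e^{-cP/\sqrt{\Lambda h}}$.*

*Proof.* **Step 1: decomposition.** Write $G=\sqrt N\,QT$, with $Q^\top Q=I$ and $T$ upper triangular. By Bartlett's decomposition, the entries of $\sqrt N\,T$ are independent. They are standard Gaussian above the diagonal, and the $i$-th diagonal entry has law $\chi_{N-i+1}$.

The monotone coupling of $\chi_k$ with $\xi\sim\mathcal N(0,1)$ satisfies
$$|\chi_k-\sqrt k-\xi/\sqrt2|\le C(1+\xi^2)/\sqrt k.$$
Indeed, Gaussian concentration gives $|\chi_k-\sqrt k|\le|\xi|+C$, which settles the range $|\xi|\ge c\sqrt k$. In the remaining range use the KMT inequality [KMT75, MZ12]: for $S_k=(\chi_k^2-k)/\sqrt{2k}$, one has $|S_k-\xi|\le C(1+S_k^2)/\sqrt k$ whenever $|S_k|\le c'\sqrt k$.

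Since also $\mathbb E\chi_k=\sqrt k(1-\frac1{4k}+O(k^{-2}))$, we obtain $T=I+B+\Delta$. Here $\Delta$ is diagonal with independent entries, and
$$|\mathbb E\Delta_i|\le Ch^2,\qquad|\Delta_i-\mathbb E\Delta_i|\le C(1+\xi_i^2)/N,\qquad \xi_i=\sqrt{2N}B^\circ_{ii}.\tag4$$

Let $r(X)$ have columns $\phi(x_\mu\cdot g)-a(d_\mu)x_\mu\cdot g$. These are orthogonal to all linear functions. For $v\in\mathcal V$ and $b=r(X)v$, Lemma 1 gives
$$\|b\|_{\psi_2}\le C,\qquad\|b\|_{\psi_1}\le C\sqrt h,\qquad\|r(X)-\sqrt\varepsilon\sigma(X)\|\le Ch.\tag5$$

Let $H$ be spanned by the linear functions and the columns of $r(X)$ and $\sigma(X)$. Its dimension is at most $5P\le N$. The evaluation map $f\mapsto(f(g_i))_i/\sqrt N$ on $H$ has a polar decomposition $UA^{1/2}$, with $U$ an isometry. Put $S=UA^{1/2}r(X)$. The output of the layer is $QTXa(d)+S$.

Split $\mathbb R^N$ into the range of $Q$ and its complement, and identify $H$ with $UH$. This gives the first line of the standard form, with
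$$J_1=\Delta X+(T-I)X(a-1)(d)+X(a-1-\varepsilon\alpha)(d)+Q^\top S,$$
$$J_2=U\big[(A^{1/2}-I)r(X)+r(X)-\sqrt\varepsilon\sigma(X)\big]-QQ^\top S.$$

**Step 2: the size of a step.** Let $\Theta=\|B\|_{op}+\|T-I\|_{op}+D(X^+,X\oplus0)$. We claim that
$$\mathbb P(\Theta>t)\le e^{CP-cPt^2/h}\qquad(0\le t\le1).\tag6$$
For $B$ and $T-I$ this is the usual norm bound for matrices with independent sub-Gaussian entries.

Next, $|Sv|^2=\mathbb E_Nb^2$, and (5) gives $\mathbb Ee^{cb^2}\le1+Ch$. Hence $\mathbb Ee^{cP|Sv|^2/h}\le e^{CP}$.

Finally, $(d^+-d)v=(\mathbb E_N-\mathbb E)\sum_\mu v_\mu\phi(x_\mu\cdot g)^2+O(h)$. Bernstein's inequality applies to this sum by Lemma 1(a).

A union bound over $\mathcal V_0$ proves (6). The claims about $\Theta^2$ and $\mathbb P(\Omega^c)$ follow from it.

We also record the following fact:
$$\text{if }\|\zeta(g)\|_{\psi_1}\le C\text{ and }\|\zeta(g)\|_{L^4}\le C\sqrt h,\text{ then }(\mathbb E_N-\mathbb E)\zeta/\sqrt\delta\text{ is tame.}\tag7$$
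To see this, take $t=\pm cP/(N\sqrt\delta)$, which is small. Then $N\log\mathbb Ee^{t(\zeta-\mathbb E\zeta)}\le CNt^2h\le CPh$.

**Step 3: the linear errors.** By (4), for $|w|\le C$, the log-moment generating function of $\sum_iw_i(\Delta_i-\mathbb E\Delta_i)$ at $\pm cP/\sqrt\delta$ is at most $CP^2/(N^2\delta)\le Ch$. So $y^\top\Delta Xv/\sqrt\delta$ is tame.

On $\Omega$ we have $\xi_i^2\le CN$, and
$$\mathbb E[e^{c(1+\xi^2)^2/N};\ \xi^2\le CN]\le1+C/N.$$
Since $P/(N^2\delta)\le1/N$, each $\Delta_i^2/\delta$ is tame. By convexity, so is $|\Delta Xv|^2/\delta$.

The next two terms of $J_1$ have norm at most $Ch(\Theta+\sqrt h)$. They meet the requirements because $h\Theta/\sqrt\delta\le h+\Theta^2$.

**Step 4: the sampled features.** We first show that $\mathsf n(b)^2/\delta$ is tame. Split $b=b'+b''$ with $b'=b\mathbf 1_{|b|\le C\sqrt\delta}$. By (5) we can choose $C$ so that $\mathbb P(b''\ne0)\le h^4$.

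Lemma 2 and $N\ge P/h$ show that $\mathsf n(b')^2/\delta$ is tame. For $t=cP/(N\delta)\le c$, the $\psi_2$ bound and Cauchy–Schwarz give $\mathbb Ee^{tb''^2}\le1+Cth^2$. Hence $(\mathbb E_N+\mathbb E)b''^2/\delta$ is tame, and so is $\mathsf n(b)^2/\delta$.

Since $b\in H$ and $(\sqrt x-1)^2\le(x-1)^2/(x+1)$ for $x\ge0$,
$$|(A^{1/2}-I)b|^2\le\langle b,(A-I)^2(A+I)^{-1}b\rangle=\mathsf n(b)^2.$$
For linear $f$ we have $\mathbb E(fb)=0$ and, on $\Omega$, $\mathbb Ef^2\le4\mathbb E_Nf^2$. It follows that $|Q^\top Sv|\le\sqrt5\,\mathsf n(b)$. Finally,
$$y^\top Q^\top Sv=(Ty)^\top Q^\top Sv+O(\Theta\,\mathsf n(b))=\mathbb E_N[(y\cdot g)b]+O(\Theta\,\mathsf n(b)).$$
After division by $\sqrt\delta$, the first term is tame by (7). The second is at most $C(\Theta^2+\mathsf n(b)^2/\delta)$. This settles $J_1$ and $J_2$.

**Step 5: the diagonal.** Let $F=\sum_\mu v_\mu x_\mu x_\mu^\top$, so that $\|F\|_F\le C$ by Lemma 1(b). Let $\zeta=\sum_\mu v_\mu(\phi(x_\mu\cdot g)^2-(x_\mu\cdot g)^2)$. Then
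$$d^+v=\operatorname{Tr}(TFT^\top)+\mathbb E\zeta+(\mathbb E_N-\mathbb E)\zeta .$$
By (1), $\mathbb E\zeta=\varepsilon\gamma(d)v+O(h^{3/2})$. By Lemma 1(a), the last term falls under (7).

Write $T^\circ,\Delta^\circ$ for the centered matrices. Since $\mathbb ET^\top T=I$,
$$\operatorname{Tr}(TFT^\top)-\operatorname{Tr}F-2\operatorname{Tr}(B^\circ F)=2\operatorname{Tr}(\Delta^\circ F)+2\operatorname{Tr}((\mathbb ET-I)T^\circ F)+(1-\mathbb E)\operatorname{Tr}(T^\circ FT^{\circ\top}).$$
The first term on the right was treated in Step 3. The second is sub-Gaussian with variance proxy $Ch^2/N$. By the Hanson–Wright inequality, the third has log-moment generating function at most $Ct^2n/N^2$ for $|t|\le cN$. At $t=\pm cP/\sqrt\delta$ this is at most $CPh$. So $J_3v/\sqrt\delta$ is tame. ∎

**Proposition 2 (Two refined layers).** *Let $n\le2P$. Two consecutive layers with parameters $(2N,\varepsilon/2)$ are together in standard form with parameters $(N,\varepsilon)$, on the intersection of their events from Proposition 1.*

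*Proof.* Let $X_1=X_1^a\oplus X_1^b$ be the output of the first layer, with noise $B_1$ and step size $\Theta$. Place $X_1^b$ isometrically in $\mathbb R^P$, and view $X$ as $X\oplus0$. On the first event, $X_1$ is close to $X$.

Apply Proposition 1 to $X_1$ in $\mathbb R^{n+P}$, with independent noise $B_2$. The first summand of the output is $X_1+B_2X+\frac\varepsilon2X\alpha(d)+J'$, where
$$J'=B_2(X_1-X)+\tfrac\varepsilon2\big(X_1\alpha(d_1)-X\alpha(d)\big)+J_1^{(2)}.$$
As $B_2$ is upper triangular, $B_2X$ involves only its upper left $n\times n$ block. The sum of that block and $B_1$ has the law of $B$. Moreover, $\sqrt{\varepsilon/2}\,(\sigma(X)\oplus\sigma(X))$ is isometric to $\sqrt\varepsilon\,\sigma(X)$. So the standard form holds with
$$J_1=J_1^{(1)}+J'^a,\qquad J_2=(J_2^{(1)}+J'^b)\oplus\big(J_2^{(2)}+\sqrt{\varepsilon/2}\,(\sigma(X_1)-\sigma(X))\big),$$
$$J_3v=(J_3^{(1)}+J_3^{(2)})v+\tfrac\varepsilon2(\gamma(d_1)-\gamma(d))v+2\operatorname{Tr}\big(B_2^\circ\,(X_1\otimes X_1-X\otimes X)v\big).$$

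By Lemma 1(c), every difference between a function of $X_1$ and the same function of $X$ above has norm at most $C\Theta$. The terms carrying $\varepsilon$, $\sqrt\varepsilon$ or $\mathbb EB_2$ are then covered by $h\Theta/\sqrt\delta\le h+\Theta^2$ and $h\Theta^2/\delta\le\Theta^2$.

For the other terms containing $B_2$, condition on the first layer and apply (3), using $P/N\le\delta$. Each required exponential moment is at most $e^{CcP\Theta^2}$. Since $\Theta^2$ is tame, a small $c$ completes the proof. ∎

## B MLP convergence to SDE

We iterate the one-step bounds with the following lemma.

**Lemma 3 (Grönwall's inequality at speed $P$).** *Let $\mathcal A_\ell$ be decreasing adapted events, with $\mathcal A_0$ certain. Let $\xi^j_\ell$ be at most $e^{3P}$ adapted processes with deterministic initial values, each assigned a degree $k_j\in\{1,2\}$. For $u_0>0$ put*
$$\mathsf U_\ell=\max\big(u_0,\ \max_j(\xi_\ell^j)_+^{1/k_j}\big).$$
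*Suppose that for all $j,\ell$ and all $\mathcal F_\ell$-measurable $u\ge\mathsf U_\ell$,*
$$\mathbb E\big[\exp\big(10P(\xi^j_{\ell+1}-\xi^j_\ell)/u^{k_j}\big);\mathcal A_{\ell+1}\,\big|\,\mathcal F_\ell\big]\le e^{APh}.$$
*Then $\mathbb P(\max_{\ell\le L}\mathsf U_\ell\mathbf 1_{\mathcal A_\ell}\ge4te^{AK}\mathsf U_0)\le t^{-P}$ for all $t\ge1$.*

We will twice use the following expansion. Let $e^+=(e+Be+\varepsilon p+j_1)\oplus(\sqrt\varepsilon p'+j_2)$, with $|e|,|p|,|p'|\le Cu$. Then
$$|e^+|^2-|e|^2\le2e^\top B^\circ e+Cu^2(h+\|B\|_{op}^2)+2e^\top j_1+C(|j_1|^2+|j_2|^2).\tag8$$

Since $L\le KP/(\Lambda h)$, the probability that some layer's event $\Omega$ fails is still at most $e^{-cP/\sqrt{\Lambda h}}$.

### B.1 The prior stays bounded

**Proposition 3.** *For every $M$ there are $R,c_0>0$ such that, with probability at least $1-e^{-MP}$, all layers lie in $\mathcal R_R$. If $\Lambda<P$ and $\sigma\ne0$, then with the same probability also $|\bar x_L|\ge c_0$.*

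The proof uses admissibility only through the fact that the initial configuration lies in $\mathcal R_{C(K)}$.

*Proof.* We choose three thresholds in turn, and let $R$ be large enough for all of them. Let $\mathcal A_{\ell}$ be the event that the states before time $\ell$ obey the thresholds and that the events $\Omega$ of the first $\ell$ layers occur.

Each error $J_i$ below appears as a tame variable multiplied by at most $C_R\sqrt{\Lambda\delta}$, so it is negligible. Therefore the constant $A$ of Lemma 3 depends, at each stage, only on earlier thresholds. We take $u_0=1$ and $t=e^{M+2}$.

*Upper bound on $d_\mu$.* Since $c_*\le0$, we have $\gamma(d)\le Cd$ for all $d\ge0$. By the standard form and (3), Lemma 3 applies to the processes $d_\mu$ with degree 1.

*Lower bounds on minors.* Let $\mathcal I$ be a single index or, for ReLU with $\Lambda<P$, a pair. Let $\Phi_{\mathcal I}$ be the Gram matrix of the columns $X_{\mathcal I}$, and put $O=X_{\mathcal I}\Phi_{\mathcal I}^{-1/2}$. Projecting $X^+_{\mathcal I}$ onto the range of $O$ gives $\det\Phi^+_{\mathcal I}\ge\det\Phi_{\mathcal I}\det(I+W)^2$, where
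$$W=O^\top BO+\varepsilon\alpha I+O^\top(J_1)_{\mathcal I}\Phi_{\mathcal I}^{-1/2}.$$
Here $\alpha$ is a scalar, because it is constant for ReLU. On $\Omega$ the matrix $W$ is small. So $-\log\det\Phi_{\mathcal I}$ increases by at most $-2\operatorname{Tr}W+C\|W\|_{op}^2$. By (3), Lemma 3 applies to these processes with degree 1.

*Bound on $\|X\|+\|d\|$.* For $v\in\mathcal V_0$, use $|Xv|^2$ with degree 2 and $dv$ with degree 1. The hypothesis of Lemma 3 follows from (8), (3) and the linear growth in Lemma 1(b).

Choosing each threshold above the bound of Lemma 3 proves the first claim.

*The mean feature.* Let $v=\mathbf 1/P$ and $q=|Xv|^2=|\bar x|^2$. The function $\sigma$ has constant sign and $d_\mu\ge1/R$, so $|\sigma(X)v|\ge c$. The standard form and Young's inequality give, for some $c_1>0$,
$$q^+\ge q+c_1\varepsilon+\big[2\bar x^\top B\bar x-Chq+2\bar x^\top J_1v-|J_2v|^2\big].$$

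Fix $\eta>0$, and let $\zeta$ be the bracket divided by $q+\eta+c_1\varepsilon$. Take $h$ small in terms of $\eta$. Then $|\zeta|\le\frac12$ on $\Omega$, and the terms containing $J_i$ are negligible. Using $(1+\zeta)^{-P}\le e^{P(\zeta^2-\zeta)}$ and (3),
$$\mathbb E[(q^++\eta)^{-P};\Omega]\le e^{CPh}(q+\eta+c_1\varepsilon)^{-P},$$
with $C$ independent of $\eta$.

Set $q_\ell=\infty$ off $\mathcal A_\ell$, and let $m_\ell=(\mathbb E(q_\ell+\eta)^{-P})^{-1/P}$. The reverse Minkowski inequality gives $m_{\ell+1}\ge e^{-Ch}(m_\ell+c_1\varepsilon)$. Thus $m_L\ge c_2$, independently of $\eta$. By Markov's inequality, $\mathbb P(q_L\le\eta)\le(2\eta/c_2)^P$. A small $\eta$ finishes the proof. ∎

### B.2 One refinement

For Gram matrices, let $\operatorname{dist}(\Phi,\Phi')$ be the infimum of $D(X,X')$ over realizations in a common Hilbert space. It is continuous. It satisfies the triangle inequality, as one sees by gluing two spaces along a shared configuration.

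**Proposition 4.** *Fix $R$, and let $t\ge1$ with $t\sqrt{\Lambda\delta}$ small. The chain $\Phi^{(\ell)}$ and its first refinement $\Phi'^{(\ell)}$ can be coupled so that the following holds outside an event of probability at most $t^{-P}+e^{-cP/\sqrt{\Lambda h}}$. If all $\Phi^{(\ell)}$ lie in $\mathcal R_R$, then for all $\ell$,*
$$\operatorname{dist}(\Phi^{(\ell)},\Phi'^{(2\ell)})\le Ct\sqrt\delta,\qquad\operatorname{dist}(\Phi'^{(2\ell+1)},\Phi'^{(2\ell)})\le\theta .$$

*Proof.* Start with $X=X'$. At each step, place both configurations isometrically in $\mathbb R^{2P}$. Advance $X$ by Proposition 1 and $X'$ by Proposition 2, with the same $B$ and conditionally independently given $B$. Both marginal chains have the correct law.

Let $\mathcal A_\ell$ be the event that, before time $\ell$, $X$ stayed in $\mathcal R_R$, $X'$ stayed close to $X$, and all the events $\Omega$ occurred. For $v\in\mathcal V_0$, consider $|(X-X')v|^2$ with degree 2 and $(d-d')v$ with degree 1. Take $u_0=C_1\sqrt\delta$. Then $D(X,X')\le4u$ for all $u\ge\mathsf U_\ell$.

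Subtract the two standard forms. By Lemma 1(c), inequality (8) applies to $e=(X-X')v$. Likewise, the increment of $(d-d')v$ is
$$2\operatorname{Tr}(B^\circ F)+O(hu)+(J_3-J_3')v,\qquad\|F\|_F\le Cu.$$
After division by $u^2$ or $u$, each error term is a tame variable times at most $C/C_1$. It is negligible when $C_1$ is large.

By (3) and Lemma 3, outside an event of probability $t^{-P}$ we have $D(X_\ell,X'_\ell)\le Ct\sqrt\delta$ on $\mathcal A_\ell$ for every $\ell$. This bound implies closeness, so closeness is never the first condition to fail. The bound at odd times is part of the event $\Omega$. ∎

### B.3 Proof of Theorem 2

Let $h_k=2^{-k}h$, $\delta_k$ and $\theta_k$ be the parameters of the $k$-th refinement. Take $R$ from Proposition 3. Couple refinements $k$ and $k+1$ by Proposition 4, with radius $2R$ and $t_k=e^M2^{k/4}$. Glue these couplings on one probability space. The exceptional events, including that of Proposition 3, have total probability at most $9e^{-MP}$.

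Outside them, we claim that every refinement stays in $\mathcal R_{2R}$. Indeed,
$$\sum_k t_k\sqrt{\delta_k}\le Ce^M\sqrt\delta,\qquad\sum_k\theta_k\le C\theta,$$
and both sums remain small after multiplication by $\sqrt\Lambda$. By induction on $k$, every kernel of refinement $k$ is close to a kernel of the original network, which proves the claim. Consequently the last kernel of every refinement is within distance $C\sqrt\delta$ of $\Phi^{(L)}$.

Starting this construction at a late refinement, with $M$ large, shows that the laws of the last kernels are Cauchy in the Prokhorov metric. So $\Phi_\tau$ exists for singular $\Phi_0$ too.

Take a weak limit of the joint laws, apply the Portmanteau theorem, and replace $M$ by $M+3$. With probability at least $1-e^{-MP}$, the conclusions of Proposition 3 hold, and $\Phi=\Phi^{(L)}$ and $\Phi_\tau$ have realizations $X,X'$ with
$$\|E\|\le C\sqrt\delta,\qquad E=X-X'.$$
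In particular, both diagonals are bounded. We claim that
$$|Ev|^2\le C\Lambda\delta\;v^\top(\Phi+I)v\qquad\text{for all }v.\tag9$$

- If $\Lambda=P$, then $\|E\|_{op}\le\sqrt P\,|E|_\infty$ gives (9).
- If $\Lambda<P$ and $\sigma\ne0$, then $|Ev|^2\le C\delta(\Lambda|v|^2+(\mathbf 1^\top v)^2)$. Since $|\bar x|\ge c_0$, the claim follows from
$$|\bar x|\,|\mathbf 1^\top v|\le|Xv|+|X\Pi v|\le|Xv|+R\sqrt\Lambda\,|v|.\tag{10}$$
- Otherwise $\phi$ is odd. Run the whole argument on the $2P$ inputs $\pm x_\mu$. Both configurations then have the form $(X,-X)$. Testing against $(v,-v)\perp\mathbf 1$ gives $|Ev|^2\le C\Lambda\delta|v|^2$.

Finally, $|v^\top(\Phi_\tau-\Phi)v|\le|Ev|(2|Xv|+|Ev|)$ and $\Lambda\delta\le C\omega^2$. ∎

### B.4 Proof of Theorem 1

Put $A=\Phi+\beta^{-1}I$. Integrating out the Gaussian outputs gives
$$Z_\beta(0)=(2\pi\beta)^{P/2}\,\mathbb E\,\mathsf z(\Phi),\qquad\mathsf z(\Phi)=\det(I+\beta\Phi)^{-1/2}e^{-\frac12Y^\top A^{-1}Y}\in(0,1].$$
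We have $Y^\top A^{-1}Y\le\beta KP$, and a bounded diagonal gives $\det(I+\beta\Phi)\le e^{CP}$. So Theorem 2 with $M=1$ shows that $\mathbb E\mathsf z\ge e^{-C_2P}$ for both models.

Now apply Theorem 2 with $M+C_2+1$. Its exceptional event contributes at most $\frac12e^{-MP}$ times either expectation. Off that event,
$$(1-C\omega)A\preceq A'\preceq(1+C\omega)A,$$
where primes refer to $\Phi_\tau$. Thus $|\log\mathsf z-\log\mathsf z'|\le CP\omega$, which proves (a).

For (b), let $A,A'$ include the test point, and write $|w|_A^2=w^\top Aw$. Let $w=(-p,1)$ minimize $|w|_A$ among vectors whose test coordinate is $1$. Given the kernel, the predictive posterior is Gaussian with mean $p\cdot Y$ and variance $|w|_A^2-\beta^{-1}$. The two variances differ by at most $C\omega$.

The vector $w'-w$ is $A$-orthogonal to $w$ and $A'$-orthogonal to $w'$. Therefore
$$|w'-w|_A^2=(w'-w)^\top(A-A')w'\le C\omega|w'-w|_A .$$
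By Cauchy–Schwarz, the two means differ by at most $C\omega\sqrt P$. The two conditional characteristic functions thus differ by at most $C(1+\kappa^2)\omega\sqrt P$. Multiply them by $\mathsf z$ and $\mathsf z'$, use $P\omega\le1$, and take expectations. ∎

## C When the limits do not commute

### C.1 Proof of Theorem 3(a)

Take three coplanar inputs at angles of $120^\circ$, with $d_\mu=1$. Repeat each $P/3$ times, with label $1$. In this subsection $\Phi$ denotes the $3\times3$ kernel of the distinct inputs.

For tanh we have $\sigma=0$ and $\alpha(d)=1-d$. Also $\|r(X)v\|_{L^4}\le C\varepsilon|v|$ while $d$ is bounded.

*The sequential limit cannot fit the labels.* Let $v_0=\mathbf 1$ and $v_{\ell+1}=v_\ell/a(d_\ell)$, coordinatewise. Then $X_0v_0=0$. While $d\le R$, the coordinates of $v_\ell$ stay in $[1/C_R,C_R]$, and
$$\mathbb E\big[|X_{\ell+1}v_{\ell+1}|^2\,\big|\,\mathcal F_\ell\big]\le|X_\ell v_\ell|^2+C_R\varepsilon^2.$$
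Along the refinements, $L\varepsilon^2\to0$. By Proposition 3, the event that $d$ exceeds $R$ has arbitrarily small probability for large $R$ and late refinements.

So $\Phi_\tau$ almost surely has a nonzero null vector with nonnegative coordinates. At least one of the three outputs is then nonpositive. Hence
$$Z^{(\tau)}_\beta(0)\le(2\pi\beta)^{P/2}e^{-\beta P/6}.$$

*The MLP can fit them.* Let $\Phi$ lie in a small fixed neighborhood of $\Phi_0$, and put $\bar\Phi=\mathbb E[\Phi^+\mid\Phi]$. Then
$$\bar\Phi=a(d)\Phi\,a(d)+r(X)^\top r(X),$$
with $a(d)$ viewed as a diagonal matrix.

The third Hermite component of $r(X)$ has Gram matrix $\frac16\mathbb E\phi'''(x_\mu\cdot g)\,\mathbb E\phi'''(x_\nu\cdot g)\,\Phi_{\mu\nu}^3$. Here $\mathbb E\phi'''=-2\varepsilon(1+o(1))$, and the entrywise cube of $\Phi_0$ is at least $\frac34I$. So $r(X)^\top r(X)\succeq c\varepsilon^2I$.

It follows that the $L^4$ and $L^2$ norms are uniformly equivalent on the span of the three functions $\phi(x_\mu\cdot g)$. We can therefore write
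$$\Phi^+=\bar\Phi^{1/2}(I+W)\bar\Phi^{1/2},\qquad\mathbb E\|W\|_{op}\le C/\sqrt N.$$
Using $\alpha(1)=0$,
$$\|\Phi^+-\Phi_0\|_{op}\le(1+C\varepsilon)\|\Phi-\Phi_0\|_{op}+C\varepsilon^{3/2}+C\|W\|_{op},$$
$$\lambda_{\min}(\Phi^+)\ge(1-\|W\|_{op})\big((1-C\varepsilon)\lambda_{\min}(\Phi)+c\varepsilon^2\big).$$

With probability at least $\frac12$, the sum of $\|W\|_{op}$ over the layers up to exit from the neighborhood is at most $CL/\sqrt N\le C\sqrt{L/P}$. For $L$ large and $L/P$ small, the chain then never exits, and $\lambda_{\min}(\Phi^{(L)})\ge c/L$.

On this event the labels have an interpolant of squared norm at most $CL$, so $Y^\top A^{-1}Y\le CL$. The full $P\times P$ kernel has rank three, so $\log\mathsf z\ge-CL-C\log P$. Therefore
$$\mathcal G\ge\beta P/6-CL-C\log P\ge\beta P/7.\qquad∎$$

### C.2 Proof of Theorem 3(b)

Apply the first claim of Proposition 3 with $\Lambda=1$ and $M=2$. For $d\in[1/R,R]$ we have $\mathbb E\phi(\sqrt d\xi)\ge cs^{-3}$.

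Given the previous layer, the component of $\bar x_L$ along $\mathbf 1_N/\sqrt N$ therefore has mean at least $cL^{-3/2}$. Its variance is at most $C/N=o(L^{-3})$. So with probability at least $\frac12$, we have $X_L\in\mathcal R_R$ and $|\bar x_L|\ge cL^{-3/2}$.

Inequality (10) then gives $\mathbf 1^\top A^{-1}\mathbf 1\le CL^3$. Hence
$$\log\mathbb E\,\mathsf z(\Phi^{(L)})\ge-C_3P-Cy^2L^3,$$
with $C_3$ independent of $y$.

Since $\phi''_{\rm base}(0)=\phi'''_{\rm base}(0)=0$, the NSDE has no drift. Each $v^\top\Phi_\tau v$ is then a geometric Brownian motion. Comparing characteristic functions, as in [HJ26, Takeaway 1.1], the outputs have law $\mathcal N(0,VI)$ with $\log V\sim\mathcal N(-\tau/P,2\tau/P)$. Splitting according to whether $V\le y$,
$$\mathbb E\,\mathsf z(\Phi_\tau)\le\exp\Big(-\frac{y^2P}{2(y+\beta^{-1})}\Big)+\exp\Big(-\frac{P\log^2y}{4K}\Big).$$
For large $y$ this is at most $e^{-(C_3+2)P}$. ∎

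## D Technical lemmas and their proofs

### Proof of Lemma 1

For $\Lambda=P$ the norm is $|\cdot|_\infty$, and all claims hold column by column. Let $\Lambda<P$.

**Part (a).** Choose a unit vector $n_0$ with $\bar x\in\mathbb Rn_0$. Write $x_\mu=p_\mu n_0+x_\mu^\perp$ and $\rho_\mu=|x_\mu^\perp|^2=d_\mu-p_\mu^2$. By (2),
$$\|X^\perp\|_{op}+|\Pi p|+|\Pi\rho|\le C\sqrt\Lambda(\|X\|+\|d\|).$$

Let $\zeta=\sum_\mu v_\mu F(x_\mu\cdot g)$ and $g_0=n_0\cdot g$. The gradient of $\zeta$ in the directions orthogonal to $n_0$ is $X^\perp(v_\mu F'(x_\mu\cdot g))_\mu$. Apply the Gaussian inequality $\|\zeta-\mathbb E\zeta\|_{L^p}\le C\sqrt p\,\|\nabla\zeta\|_{L^p}$ of [Pis86], conditionally on $g_0$. Since $|v|\le\Lambda^{-1/2}$, this gives the stated bound for $\zeta-\mathbb E[\zeta\mid g_0]$.

Next, $\mathbb E[\zeta\mid g_0]=\sum_\mu v_\mu\mathsf H(p_\mu,\rho_\mu)$, where $\mathsf H(p',\rho')=\mathbb E_\xi F(p'g_0+\sqrt{\rho'}\,\xi)$. We have
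$$|\mathsf H(p_\mu,\rho_\mu)-\mathsf H(\bar p,\bar\rho)|\le CA(1+|g_0|)^{m+1}\big(|p_\mu-\bar p|+|\rho_\mu-\bar\rho|\big).$$
In the smooth case this follows from $\partial_\rho\mathsf H=\frac12\mathbb E_\xi F''$. In the ReLU case, the bound on minors gives $\rho_\mu+\rho_\nu\ge c$ for $\mu\ne\nu$. So $\bar\rho\ge c/2$, and $|\sqrt{\rho_\mu}-\sqrt{\bar\rho}|\le C|\rho_\mu-\bar\rho|$, for which the bound on $F'$ suffices.

Cauchy–Schwarz and $|\mathbf 1^\top v|\le1$ finish (a).

**Parts (b) and (c).** Schur's product theorem gives $\|X\otimes(X'\Pi)\|_{op}\le|X|_\infty\|X'\Pi\|_{op}$. Together with (2), this yields
$$\|X\otimes X'\|\le|X|_\infty\|X'\|+\|X\|\min(|X'|_\infty,\sqrt2\|X'\|),\qquad\|f(d)\|\le\sup|f|+\operatorname{Lip}(f)\|d\|.\tag{11}$$
Moreover, $f(d)-f(d')=\big(\int_0^1f'(td+(1-t)d')\,dt\big)\otimes(d-d')$. These facts prove all claims except those about $\sigma(X)$.

The growth bound for $\sigma(X)$ is (a) with $p=2$. In the smooth case, a fixed isometry maps $\sigma(X)$ to a multiple of $d\oplus\sqrt2\,X\otimes X$, which gives (c).

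It remains to prove (c) for ReLU. By homogeneity and (11), we may assume that $X$ and $X'$ have unit columns. Put $E=X-X'$, with columns $e_\mu$, and $\Gamma=\Lambda I+\mathbf 1\mathbf 1^\top$. Then $E^\top E\preceq\|E\|^2\Gamma$.

For unit vectors, $\mathbb E|x\cdot g||x'\cdot g|=\mathsf k(x\cdot x')$, where
$$\mathsf k(u)=\tfrac2\pi\big(\sqrt{1-u^2}+u\arcsin u\big)=\sum_j\mathsf k_ju^j,\qquad\mathsf k_j\ge0.$$
So we may replace $\sigma$ by the map $x\mapsto\bigoplus_j\sqrt{\mathsf k_j}\,x^{\otimes j}$ on the unit ball.

Differentiate this map along $X'+tE$, for $0<t<1$. From now on, $X$, $x_\mu$ and $\Phi$ refer to this intermediate configuration. The derivative, applied to $v\in\mathcal V$, has squared norm
$$\sum_{\mu,\nu}v_\mu v_\nu\,\mathsf k'(\Phi_{\mu\nu})\,e_\mu\cdot e_\nu+\sum_{\mu,\nu}v_\mu v_\nu\,\mathsf k''(\Phi_{\mu\nu})(x_\mu\cdot e_\nu)(x_\nu\cdot e_\mu).\tag{12}$$
It suffices to bound (12) by $C\|E\|^2/\sqrt{t(1-t)}$. By closeness and the bound on minors, $|\Phi_{\mu\nu}|\le1-c$ for $\mu\ne\nu$.

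We need two inequalities. First, if the rows of matrices $A,A'$ have Euclidean norms at most $\rho,\rho'$, then Cauchy–Schwarz gives
$$\sum_{\mu,\nu}|w_\mu w_\nu A_{\mu\nu}A'_{\nu\mu}|\le\rho\rho'|w|^2.\tag{13}$$
Second, for $j\in C_b^2(\mathbb R)$ applied entrywise,
$$|w^\top j(\Phi)w|\le C\,w^\top\Gamma w.\tag{14}$$

To prove (14), let $q=|\bar x|^2$, $u_\mu=\bar x\cdot(x_\mu-\bar x)$ and $\Psi=\Pi\Phi\Pi$. Then $\Phi_{\mu\nu}=q+u_\mu+u_\nu+\Psi_{\mu\nu}$. Taylor expansion gives
$$j(\Phi_{\mu\nu})=j(q+u_\mu)+j(q+u_\nu)-j(q)+j'(q)\Psi_{\mu\nu}+O\big((|u_\nu|+|\Psi_{\mu\nu}|)(|u_\mu|+|\Psi_{\nu\mu}|)\big).$$
By (2), $\|\Psi\|_{op}\le C\Lambda$, and $u$ and the rows of $\Psi$ have norm at most $C\sqrt\Lambda$. This bounds the main terms, and (13) bounds the remainder.

*The first sum in (12).* The matrix $\mathsf k'(\Phi)$ is positive semidefinite. Up to a bounded diagonal matrix, it equals $j(\Phi)$ for some $j\in C_b^2$. By Schur's theorem and (14), its entrywise product with $E^\top E$ is at most
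$$\|E\|^2\big(\Lambda\operatorname{diag}\mathsf k'(\Phi)+\mathsf k'(\Phi)\big)\preceq C\|E\|^2\Gamma.$$

*The diagonal of the second sum.* We have $1-|x_\mu|^2=t(1-t)|e_\mu|^2$ and $|x_\mu\cdot e_\mu|\le|e_\mu|^2/2$. Also $\sum_\mu v_\mu^2|e_\mu|^2\le2\|E\|^2$. So the diagonal terms total at most $C\|E\|^2/\sqrt{t(1-t)}$. At the same cost, we may replace $\mathsf k''$ by a function $j\in C_b^2$ that agrees with it on $[-1+c,1-c]$.

*The rest of the second sum.* Write $x_\mu\cdot e_\nu=y_\mu+A_{\mu\nu}$, with $y_\mu=x_\mu\cdot\bar e$. Then $|y_\mu|\le C\|E\|$, and the rows of $A$ have norm at most $\sqrt\Lambda\|E\|$. There are three kinds of terms.

- The term $A_{\mu\nu}A_{\nu\mu}$ contributes $O(\|E\|^2)$ by (13).
- The term $y_\mu y_\nu$ contributes $O(\|E\|^2)$ by (14) with $w_\mu=v_\mu y_\mu$, since $\mathbf 1^\top w=\bar e\cdot Xv$.
- For each of the two cross terms $y_\mu A_{\nu\mu}$, write $j(\Phi_{\mu\nu})=j(x_\mu\cdot\bar x)+O(|x_\mu\cdot(x_\nu-\bar x)|)$. The remainder contributes $O(\|E\|^2)$ by (13). The main part is
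$$\Big(\sum_\mu v_\mu y_\mu\, j(x_\mu\cdot\bar x)(e_\mu-\bar e)\Big)\cdot Xv,$$
which is $O(\|E\|^2)$ by (2). ∎

### Proof of Lemma 2

Optimizing over the scale of $f$ gives
$$\mathsf n(b)=\sup_{f\in H}\frac{|(\mathbb E_N-\mathbb E)(fb)|}{((\mathbb E_N+\mathbb E)f^2)^{1/2}}.$$
The first two claims follow from this formula and Cauchy–Schwarz.

Let $|b|\le1$, and let $\mathcal Q(f)$ be the expression maximized in the definition of $\mathsf n(b)^2$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ with $y=fb/2$ gives
$$\mathbb Ee^{(2fb-f^2)/4}\le e^{\mathbb E(fb)/2+\mathbb Ef^2/8}.$$
Hence $\mathbb Ee^{N\mathcal Q(f)/4}\le e^{-N\mathbb Ef^2/8}$.

Let $A$ be the empirical Gram matrix of an orthonormal basis of $H$. Integrating the last inequality over $f\in H$ yields
$$\mathbb E\big[e^{N\mathsf n(b)^2/4}\det(I+A)^{-1/2}\big]\le2^{m/2}.$$
By the Cauchy–Binet formula, every principal minor of $A$ has expectation at most $1$. So $\mathbb E\det(I+A)\le2^m$. Cauchy–Schwarz now gives the claim. ∎

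### Proof of Lemma 3

Let $T_0=0$. Let $T_{i+1}$ be the first $\ell\in(T_i,L]$ at which $\mathcal A_\ell$ holds and $\mathsf U_\ell\ge2\mathsf U_{T_i}$, and $\infty$ if there is none. Between these times we may take $u=2\mathsf U_{T_i}$. For each $j$, the process
$$\mathbf 1_{\mathcal A_\ell}\exp\big(10P(\xi^j_\ell-\xi^j_{T_i})/u^{k_j}-APh(\ell-T_i)\big)$$
is then a supermartingale up to time $T_{i+1}\wedge L$.

Suppose $T_{i+1}<\infty$, and let $x=\mathsf U_{T_{i+1}}/\mathsf U_{T_i}\ge2$. For some $j$, the increment of $\xi^j$ divided by $u^{k_j}$ is at least $(x^{k_j}-1)/2^{k_j}\ge(x-1)/2$. Also $5(x-1)\ge\log x+4$. Summing the supermartingales over $j$ gives
$$\mathbb E\big[x^Pe^{-APh(T_{i+1}-T_i)};\ T_{i+1}<\infty\,\big|\,\mathcal F_{T_i}\big]\le e^{3P}e^{-4P}=e^{-P}.$$

Since $Lh=K$, iteration gives
$$\mathbb E[\mathsf U_{T_i}^P;\ T_i<\infty]\le e^{-iP}(e^{AK}\mathsf U_0)^P.$$
The maximum in the lemma is at most twice the largest of the $\mathsf U_{T_i}$. Its $P$-th moment is therefore at most $(4e^{AK}\mathsf U_0)^P$. Markov's inequality concludes the proof. ∎
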